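# Minimal Tree Size of Survival Forests

Claude

*Autonomous unpublished manuscript*

Ishwaran and Kogalur showed that any survival function of $d$ factors can be approximated by a survival forest with non-negative weights whose trees have $d+1$ terminal nodes. We determine how far this number can be reduced when the survival function contains only interactions of order at most $r$, for fixed $r\ge2$. Error is integrated squared error, in the worst case over the survival function and the feature distribution. If negative weights were allowed, $r+1$ terminal nodes would suffice. Our main result is that with non-negative weights, even for binary factors, order $(d^{r-1}/\log d)^{1/r}$ terminal nodes are needed to bring the error below a constant depending only on $r$, however many trees are used. When the number of labels is unrestricted, the worst-case error with $k+1$ terminal nodes per tree is of exact order $\min(1,d^{r-1}/k^r)$ for $1\le k\le d/2$. The upper bound also covers binary factors, so the exponent $1-1/r$ is sharp in both settings.

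## 1 Introduction

One attraction of random forests (Breiman, 2001) is that many simple trees can together describe a complicated function. Random survival forests (Ishwaran et al., 2008) carry this idea to right-censored data by placing a survival curve in each terminal node. Ishwaran and Kogalur (2008) studied their consistency when all $d$ variables are factors, and Cui et al. (2022) treated continuous variables.

Ishwaran and Kogalur also proved an approximation theorem (their Theorem 3). If the trees and their non-negative weights may be chosen freely, then trees with $d+1$ terminal nodes can approximate any survival function, whatever the number of labels. Much smaller trees might be expected to suffice when the factors interact only a few at a time. This is so in regression, where a function with interactions of order at most $r$ is a sum of trees with $r+1$ terminal nodes. That representation, however, relies on cancellation between trees. A survival tree assigns non-negative probability to every time interval, and with non-negative weights these probabilities cannot cancel.

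The closest earlier results come from query complexity. There, non-negative combinations of conjunctions are called conical juntas (Göös et al., 2016). Kaniewski, Lee and de Wolf (2015) observed that representing a non-negative quadratic *exactly* can require conjunctions of all $d$ variables. For approximation to constant error, Aaronson's (2010) bound on conjunction probabilities under the Forrelation distribution implies that order $d^{1/4}$ variables can be needed.

More is known when the weights sum to one, because the forest is then a randomized decision tree. Bansal and Sinha (2021) showed that depth of order $(d/\log d)^{1-1/r}$ is then needed for an explicit bounded polynomial of degree $r$. Sherstov, Storozhenko and Wu (2021) obtained the same exponent. Their proofs use Fourier bounds for decision trees. They do not cover the forests of Ishwaran and Kogalur, whose total weight is unrestricted and which can give enormous weight to very rare terminal nodes.

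In this paper we prove lower bounds for arbitrary non-negative weights (Section 4). For binary factors, we show that order $(d^{r-1}/\log d)^{1/r}$ terminal nodes can be needed for a small constant error. For $r\ge3$ this improves the logarithmic factor of Bansal and Sinha even for weights summing to one, although our example is random and theirs is explicit. For factors with unrestricted numbers of labels, a second construction removes the logarithm and gives the correct dependence on the error.

To show that these bounds cannot be substantially improved, we also construct forests with error $O(d^{r-1}/k^r)$. Aaronson and Ambainis (2018) proposed the exponent $1-1/r$ for estimating bounded polynomials from a few coordinates, but their proof had a flaw (Aaronson et al., 2021). Bravyi et al. (2021) proved the corresponding rate for amplitudes of quantum circuits by adaptive importance sampling. We need it for entire survival curves and arbitrary factors, and we give a full proof. All proofs are in Section 6.

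## 2 Survival forests

We take the time interval to be $[0,1]$. A survival tree recursively splits the feature space, each split sending a subset of the labels of one factor to the left and the rest to the right. Every terminal node carries a survival curve, and $S_b(t|\mathbf x)$ denotes the curve that tree $b$ assigns to $\mathbf x$. A *forest* is a finite combination

$$S_e(t|\mathbf x)=\sum_{b=1}^B W_bS_b(t|\mathbf x),\qquad W_b\ge0. \tag{1}$$

Our lower bounds allow any non-increasing curves with values in $[0,1]$. Our upper bound uses Kaplan–Meier (KM) curves computed from freely chosen learning data, as in Ishwaran and Kogalur (2008).

The *width* of a forest is the largest number of distinct factors on a path from the root of a tree to a terminal node. Trees with at most $k+1$ terminal nodes have width at most $k$.

Conversely, a forest of width $k$ can be rewritten using trees with at most $k+1$ terminal nodes, by a device of Ishwaran and Kogalur. Give each terminal node its own tree, which isolates that node in at most $k$ splits. In the other terminal nodes of this tree set all event times to zero, so that their curves vanish. It is therefore enough to study width.

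## 3 The feature space

Let $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_d$, where each $\mathscr X_j$ is a finite set of labels. A function on $\mathscr X$ has *order* $r$ if it is a sum of functions that each depend on at most $r$ factors. A survival function $S(t|\mathbf x)$ has order $r$ if $S(t|\cdot)$ has order $r$ for every $t\in[0,1]$.

A *$k$-cell* is a subset of $\mathscr X$ obtained by fixing the labels of $k$ factors. Let $\mathscr K_k$ be the cone of non-negative combinations of indicators of $k$-cells. In a forest of width at most $k$, every terminal node is a disjoint union of $k$-cells. The mass that the forest assigns to a time interval therefore belongs to $\mathscr K_k$ as a function of $\mathbf x$. This is the only property of forests that our lower bounds use.

## 4 Approximation properties of survival forests

### 4.1 Assumptions

Throughout, $r\ge2$ is fixed, and $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. For a probability distribution $\mu$ on $\mathscr X$, the error of a forest is

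$$R_\mu(S_e,S)=\int_0^1\!\int_{\mathscr X}\big(S_e(t|\mathbf x)-S(t|\mathbf x)\big)^2\,\mu(d\mathbf x)\,dt .$$

The factors may be dependent under $\mu$. There is no restriction on the number of trees, the total weight or the size of the learning data.

### 4.2 A lower bound for binary factors

Our main result shows that small trees fail even when the factors are binary and the hazard is bounded away from zero and infinity.

**Theorem 1.** *For all sufficiently large $d$ there are a survival function $S$ of order $r$ on $\{-1,1\}^d$, with hazard between $1/8$ and $3/5$ on $[0,1]$, and a distribution $\mu$ with full support, such that every forest of width at most*

$$c\,\big(d^{r-1}/\log d\big)^{1/r}$$

*satisfies $R_\mu(S_e,S)\ge c$.*

### 4.3 A lower bound for factors with many labels

The bound $d+1$ does not depend on the number of labels. The next result limits every improvement that keeps this property.

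**Theorem 2.** *Let $1\le k\le d/2$. There are $d$ factors with $2^{O(d^3)}$ labels each, a survival function $S$ of order $r$ with hazard at most $1$ on $[0,1]$, and a distribution $\mu$ with full support, such that every forest of width at most $k$ satisfies*

$$R_\mu(S_e,S)\ge c_0\min\big(1,\,d^{r-1}/k^r\big).$$

*Here $c_0>0$ is an absolute constant.*

### 4.4 Uniform approximation by small trees

The rate in Theorem 2 is attained.

**Theorem 3.** *Let $S$ be a survival function of order $r$ on any $d$ factors, and let $1\le k\le d$. There is a forest of KM trees, each with at most $k+1$ terminal nodes, such that*

$$\max_{\mathbf x\in\mathscr X}\int_0^1\big(S_e(t|\mathbf x)-S(t|\mathbf x)\big)^2dt\le C\,d^{r-1}/k^r .$$

*The same bound is attained by a forest of width at most $k$ whose weights sum to one.*

Combine Theorems 2 and 3 with the bound $d+1$. For $d\ge2$ and $0<\varepsilon<c_0$, the least number of terminal nodes per tree that guarantees error $\varepsilon$, for all factors, all $\mu$ and all $S$ of order $r$, is of exact order

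$$\min\big\{d,\ (d^{r-1}/\varepsilon)^{1/r}\big\}.$$

For binary factors and a sufficiently small fixed $\varepsilon$, Theorems 1 and 3 determine this number up to a factor of order $(\log d)^{1/r}$.

## 5 Remarks

1. The sign of the weights is responsible for the lower bounds. The expansion (9) below writes $S$ as a sum of indicators of $r$-cells multiplied by differences of non-negative, non-increasing curves. With weights of both signs, trees with $r+1$ terminal nodes therefore achieve arbitrarily small error.

2. If the error must tend to zero, $d+1$ cannot be reduced at all, even for $r=2$. This follows from the example of Kaniewski, Lee and de Wolf (2015). On $\{0,1\}^d$, the function $f=(\sum_jx_j-1)^2/d^2$ is positive at the origin and zero at the unit vectors $\mathbf e_j$. Every $G\in\mathscr K_{d-1}$ satisfies $G(\mathbf 0)\le\sum_jG(\mathbf e_j)$, and Lemma 1 below applies.

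3. Theorem 1 holds for any learning data and any splitting rule. Suppose each daughter node must receive a fixed positive fraction of its parent's cases. Trees grown from $n$ cases then have width $O(\log n)$, so the error stays above $c$ until $\log n$ is of order $(d^{r-1}/\log d)^{1/r}$. Yet the survival function in the theorem is described by a linear model with $O(d^r)$ coefficients.

4. Theorems 1 and 2 also hold for non-negative combinations of cumulative hazard functions, with order and error measured on that scale. Take the target to be $tf(\mathbf x)/2$ and reverse the sign of $\Lambda$ in Lemma 1.

5. The lower bounds use specially constructed, dependent features, and we make no such claim for independent ones. Theorem 3 is an existence result and does not say that log-rank splitting finds the forest. We have not closed the logarithmic gap for binary factors.

## 6 Proofs

We write $\mu(f)$ for expectation under $\mu$. Other notation is local to each proof. The first lemma removes time from the problem.

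**Lemma 1.** *Let $f:\mathscr X\to[0,1]$ have order $r$, and put $S(t|\mathbf x)=1-tf(\mathbf x)/2$. Suppose that $\nu_1,\dots,\nu_p$ are distributions with $\max_i|\nu_i(G)-\nu_i(f)|\ge\eta$ for every $G\in\mathscr K_k$. Let $\mu$ be the average of these $p$ distributions and the uniform distribution. Then every forest of width at most $k$ has*

$$R_\mu(S_e,S)\ge\frac{\eta^2}{64(p+1)}.$$

*Proof.* Let $\Lambda(u)=\int_0^{1/2}u-\int_{1/2}^1u$. Then $|\Lambda(u)|\le\|u\|_{L^2}$, and $\Lambda(u)\ge0$ when $u$ is non-increasing. Hence $G(\mathbf x)=8\Lambda(S_e(\cdot|\mathbf x))$ lies in $\mathscr K_k$, while $8\Lambda(S(\cdot|\mathbf x))=f(\mathbf x)$. It follows that $64R_\mu\ge\mu((G-f)^2)\ge\eta^2/(p+1)$. □

This $S$ has order $r$ and hazard $f/(2-tf)\le1$. The hazard lies in $[1/8,3/5]$ when $1/4\le f\le3/4$.

The second lemma compares several distributions on every cell. A related use of several distributions appears in Chakrabarti and Regev (2012).

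**Lemma 2.** *Let $f\geq 0$, $a>0$ and $p\ge0$. Let $\mu_0$ and $\mu_m$, $m\in\{+,-,1,\dots,p\}$, be distributions such that*

$$\mu_0(f)=\mu_1(f)=\dots=\mu_p(f)=\tfrac12,\qquad \mu_\pm(f)=\tfrac12(1\pm a')\ \text{ for some } a'\ge a .$$

*Suppose that every $k$-cell is a disjoint union of sets $\mathscr C$ satisfying*

$$\prod_m\mu_m(\mathscr C)\ge e^{-a^2/2}\mu_0(\mathscr C)^{p+2}. \tag{2}$$

*Then for every $G\in\mathscr K_k$, the means of $G$ and $f$ differ by at least $\eta(a,p)>0$ under one of these $p+3$ distributions.*

*Proof.* Write $G$ as a non-negative combination of indicators of sets satisfying (2). Hölder's inequality gives $\mu_0(G)^{p+2}\le e^{a^2/2}\prod_m\mu_m(G)$. If all the means differ by at most $\epsilon/2$, with $\epsilon<1$, then

$$(1-\epsilon)^{p+2}\le e^{a^2/2}(1+\epsilon)^p\big((1+\epsilon)^2-a^2\big).$$

Since $e^{a^2/2}(1-a^2)<1$, this fails for all $\epsilon$ below a positive threshold depending only on $a$ and $p$. □

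*Proof of Theorem 1 for $r=2$.* A symmetric $n\times n$ matrix with zero diagonal and independent random signs above it has operator norm at most $C(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$ (Vershynin, 2018, Corollary 4.4.8). Apply this to a $d\times d$ matrix and, by a union bound, to all its $k\times k$ principal submatrices. After rescaling we obtain a symmetric matrix $A$, with zero diagonal and off-diagonal entries $\pm c_1/\sqrt d$ for an absolute $c_1>0$, such that

$$\|A\|\le\tfrac12,\qquad \|A_J\|^2\le\frac{k\log d}{4d}\quad\text{whenever }|J|=k .$$

Put $f=(1+\mathbf x^TA\mathbf x/d)/2\in[1/4,3/4]$. Let $\mu_0$ be uniform, and let $\mu_\pm$ be the law of the signs of a $N(0,I\pm A)$ vector. Then $\mu_\pm(x_ix_j)=\pm(2/\pi)\arcsin A_{ij}$ for $i\ne j$. Hence $\mu_\pm(f)=(1\pm a')/2$ with $a'\ge a:=c_1^2/\pi$.

Let $\phi_\pm$ and $\phi_0$ be the densities of $N(0,I\pm A_J)$ and $N(0,I)$ on $\mathbb R^k$. Since $\det(I-A_J^2)\le1$,

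$$\sqrt{\phi_+(y)\phi_-(y)}\ge(2\pi)^{-k/2}e^{-y^T(I-A_J^2)^{-1}y/2}\ge\phi_0(y)\,e^{-2\|A_J\|^2|y|^2/3}.$$

A $k$-cell $\mathscr C$ corresponds to an orthant, on which the conditional mean of $|y|^2$ under $\phi_0$ is $k$. The Cauchy–Schwarz and Jensen inequalities give

$$\mu_+(\mathscr C)\mu_-(\mathscr C)\ge\mu_0(\mathscr C)^2\exp(-k^2\log d/d).$$

Thus (2) holds with $p=0$ when $k^2\log d\le a^2d/2$. Apply Lemmas 2 and 1. □

*Proof of Theorem 1 for $r\ge3$.* We tilt the uniform distribution in opposite directions by a random polynomial. On a cell, the first-order effects of the two tilts cancel. Their second-order effects add, and are too large to allow a union bound over cells. We cancel these as well, using $r$ further distributions that leave the mean of $f$ unchanged.

**The construction.** Let $N=\lfloor d/r\rfloor$ and write $\mathbf x=(x^1,\dots,x^r)$ with $x^\ell\in\{-1,1\}^N$. Any remaining coordinates are independent and uniform under all our distributions. They contribute equally to both sides of (2), so we omit them.

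Let $g$ be an array of independent standard normal variables indexed by $\{1,\dots,N\}^r$, and define

$$H(\mathbf x)=N^{-(r-1)/2}\sum_{i_1,\dots,i_r}g_{i_1\cdots i_r}x^1_{i_1}\cdots x^r_{i_r},\qquad h^\ell_j(\mathbf x)=\frac{\partial H}{\partial x^\ell_j}=\langle g^\ell_j,\varphi_\ell(\mathbf x)\rangle .$$

Here $g^\ell_j$ is the slice of $g$ with $i_\ell=j$, and $\varphi_\ell(\mathbf x)=\bigotimes_{\ell'\ne\ell}(x^{\ell'}/\sqrt N)$ is a unit vector.

For a small $\beta=\beta(r)\le1/2$ chosen below, put $\gamma=2\beta^2$. Let

$$\omega(h)=(1-\gamma)^{-1/2}\exp\Big(-\frac{\gamma h^2}{2(1-\gamma)}\Big)$$

be the likelihood ratio of $N(0,1-\gamma)$ to $N(0,1)$. Define

$$w_\pm=e^{\pm\beta H-\beta^2N/2},\qquad w_\ell=\prod_{j=1}^N\omega(h_j^\ell)\quad(1\le\ell\le r).$$

Let $\mu_0$ be uniform, and let $\mu_m$ have density $w_m/\mu_0(w_m)$ with respect to $\mu_0$, for $m\in\{+,-,1,\dots,r\}$.

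For a constant $\lambda\in(0,1]$, to be chosen last, set

$$\rho_*=\Big(\frac{\lambda}{N\log N}\Big)^{1/r},\qquad\tau=\rho_*^{r-1},\qquad\alpha=N\tau^2 .$$

Because $r\ge3$, for large $N$ we have

$$N^{-1/2}\le\rho_*\le1,\qquad N\rho_*^r\le1,\qquad\alpha^2\le\rho_*^{2r-4}\le\tau,\qquad\tau\to0. \tag{3}$$

Constants $C$ and $O(\cdot)$ below do not depend on $\lambda$.

Let $0\le k\le N\rho_*$ and $\rho=k/N$. A *block cell* $\mathscr C$ fixes the coordinates in a set $J_\ell$ of size $k$ in each block $\ell$. Let $H_{\mathscr C}$ be the sum of the terms of $H$ that involve only fixed coordinates. Its variance is $N\rho^r$. Define the following functions of $g$:

$$Z_\pm=\mu_0\big(e^{\pm\beta(H-H_{\mathscr C})-\beta^2N(1-\rho^r)/2}\,\big|\,\mathscr C\big),\qquad Z_\ell=\mu_0(w_\ell|\mathscr C),\qquad M_\ell=\mu_0(w_\ell\varphi_\ell\varphi_\ell^T|\mathscr C).$$

Each $Z_m$ has mean one. We claim that

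$$\mathbb E\|\nabla Z_m\|^2\le C\alpha,\qquad\mathbb E\|M_\ell\|_F^2\le C\tau^2,\qquad\mathbb E\Big\|\sum_m\nabla Z_m\Big\|^2\le C\tau, \tag{4}$$

where gradients and expectations are with respect to $g$, and $\|\cdot\|_F$ is the Frobenius norm. The last bound expresses the cancellation.

**Second moments.** Let $\mathbf x,\mathbf y$ be independent and uniform on $\mathscr C$, and write $\mathbb E'$ for expectation over them. Then $\langle x^\ell,y^\ell\rangle/N=\rho+s_\ell$, where the $Ns_\ell$ are independent sums of $N-k$ random signs. The covariance of $H-H_{\mathscr C}$ at $\mathbf x$ and $\mathbf y$, and that of $h_j^\ell$, are respectively

$$\kappa=N\prod_\ell(\rho+s_\ell)-N\rho^r,\qquad q=q_\ell=\prod_{\ell'\ne\ell}(\rho+s_{\ell'}).$$

Expand these products. Since $\rho,|s_\ell|\le1$ and $N\rho^{2r-2}\le1$, both $|\kappa|$ and $Nq^2$ are at most $C(1+N\sum_\ell s_\ell^2)$. Also $\mathbb E'e^{Ns_\ell^2/4}\le\sqrt2$. We can therefore fix $\beta$, depending only on $r$, so that $\mathbb E'e^{2\beta^2|\kappa|}\le C$ and $\mathbb E'e^{4\gamma^2Nq^2}\le C$.

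The same expansions, with $\mathbb E's_\ell^8\le CN^{-4}$, give $\mathbb E'\kappa^8\le C\alpha^4$ and $\mathbb E'q^8\le C\tau^8$. By Cauchy–Schwarz,

$$\mathbb E'\big[\kappa^{2p}e^{\beta^2|\kappa|}\big]+\mathbb E'\big[(Nq^2)^pe^{2\gamma^2Nq^2}\big]\le C\alpha^p,\qquad p=1,2. \tag{5}$$

For standard normals $h,h'$ with correlation $q$, a Gaussian integral gives $\mathbb E\,\omega(h)\omega(h')=(1-\gamma^2q^2)^{-1/2}$. The derivative of this expression in $q$ is $\mathbb E\,\omega'(h)\omega'(h')$. These facts and the normal moment generating function give the identities below. The accompanying estimates use (5), $\mathbb E'\kappa=0$ and $(1-\gamma^2q^2)^{-N/2-1}\le e^{2\gamma^2Nq^2}$:

$$\begin{aligned}
\mathbb E\|\nabla Z_\pm\|^2&=\mathbb E'\big[\beta^2\kappa e^{\beta^2\kappa}\big]\le C\alpha,\\
\mathbb E\|\nabla(Z_++Z_-)\|^2&=4\,\mathbb E'\big[\beta^2\kappa\sinh(\beta^2\kappa)\big]=\gamma^2\,\mathbb E'\kappa^2+O(\alpha^2),\\
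\mathbb E\|\nabla Z_\ell\|^2&=\mathbb E'\big[\gamma^2Nq^2(1-\gamma^2q^2)^{-N/2-1}\big]=\gamma^2N\,\mathbb E'q^2+O(\alpha^2),\\
\mathbb E\|M_\ell\|_F^2&=\mathbb E'\big[q^2(1-\gamma^2q^2)^{-N/2}\big]\le C\tau^2 .
\end{aligned}\tag{6}$$

This proves the first two bounds in (4).

**The cancellation.** Put $v=(N-k)\rho^{2r-2}$ and $\sigma^2=\mathbb E's_\ell^2=(N-k)/N^2$. By (3), and because $k\rho^{2r-2}=N\rho^r\rho^{r-1}\le\tau$,

$$\begin{aligned}
\mathbb E'\kappa^2&=N^2\big((\rho^2+\sigma^2)^r-\rho^{2r}\big)=rv+O(\tau),\\
N\,\mathbb E'q^2&=N(\rho^2+\sigma^2)^{r-1}=v+O(\tau).
\end{aligned}\tag{7}$$

For $j\notin J_\ell$ let $\bar h^\ell_j=\mu_0(h^\ell_j|\mathscr C)$. These are centered normal variables with variance $\rho^{r-1}$, and different pairs $(\ell,j)$ involve disjoint sets of entries of $g$. Define

$$Q_\ell=\tfrac12\sum_{j\notin J_\ell}\big((\bar h_j^\ell)^2-\rho^{r-1}\big).$$

The gradients $\nabla Q_\ell$ are mutually orthogonal, and $\mathbb E\|\nabla Q_\ell\|^2=v$. Since $Q_\ell$ is a centered quadratic form, Gaussian integration by parts gives $\mathbb E\langle\nabla Z_m,\nabla Q_\ell\rangle=2\,\mathbb E[Z_mQ_\ell]$.

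Fix $\mathbf x\in\mathscr C$. Tilting the law of $g$ by the integrand of $Z_\pm$ shifts $\bar h^\ell_j$ by $\pm\beta\rho^{r-1}x_j^\ell$. Tilting by $w_\ell(\mathbf x)$ gives $g_j^\ell$ covariance $I-\gamma\varphi_\ell\varphi_\ell^T$, which lowers the variance of $\bar h^\ell_j$ by $\gamma\rho^{2r-2}$. Therefore

$$\mathbb E\langle\nabla Z_\pm,\nabla Q_\ell\rangle=\beta^2v,\qquad\mathbb E\langle\nabla Z_\ell,\nabla Q_\ell\rangle=-\gamma v .$$

Combining this with (6), (7), $\alpha^2\le\tau$ and $\gamma=2\beta^2$,

$$\begin{aligned}
\mathbb E\Big\|\nabla\Big(Z_++Z_--\gamma\sum_\ell Q_\ell\Big)\Big\|^2&=\gamma^2rv-4\gamma\beta^2rv+\gamma^2rv+O(\tau)=O(\tau),\\
\mathbb E\|\nabla(Z_\ell+\gamma Q_\ell)\|^2&=\gamma^2v-2\gamma^2v+\gamma^2v+O(\tau)=O(\tau).
\end{aligned}$$

The $r+1$ functions being differentiated here sum to $\sum_mZ_m$. This completes the proof of (4).

**All cells at once.** We now turn (4) into a strong lower tail bound. The method of comparing with a nearby typical array is Talagrand's (2003, Chapter 2). We use two standard facts about a standard Gaussian vector (Boucheron, Lugosi and Massart, 2013):

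- $\operatorname{Var}Z\le\mathbb E\|\nabla Z\|^2$.
- If $\mathbb P(\mathscr G)\ge1/2$, then $\mathbb P\{\operatorname{dist}(g,\mathscr G)>D\}\le e^{-D^2/2}$.

By (4), the first fact and Markov's inequality, there is a closed set $\mathscr G$ of probability at least $1/2$ on which, for all $m$ and $\ell$,

$$|Z_m-1|+\|\nabla Z_m\|\le C\sqrt\alpha,\qquad\|M_\ell\|_F\le C\tau,\qquad\Big\|\sum_m\nabla Z_m\Big\|\le C\sqrt\tau .$$

Let $\Phi=\sum_m\log Z_m$. For large $N$, on $\mathscr G$ we have $Z_m\ge1/2$, $\Phi\ge-C\sqrt\alpha$ and $\|\nabla\Phi\|\le C(\sqrt\tau+\alpha)\le C\sqrt\tau$.

Take $g_0\in\mathscr G$ and any array $u$. The functions $\log Z_\pm$ are convex, so they lie above their tangent planes at $g_0$. For $Z_\ell$, apply Jensen's inequality to the distribution on $\mathscr C$ proportional to $w_\ell$ at $g_0$. Since $\log w_\ell$ is quadratic in $g$,

$$\log Z_\ell(g_0+u)\ge\log Z_\ell(g_0)+\langle\nabla\log Z_\ell(g_0),u\rangle-\frac{\gamma}{2(1-\gamma)}\sum_j\frac{(u_j^\ell)^TM_\ell(g_0)u_j^\ell}{Z_\ell(g_0)} .$$

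Hence $\Phi(g_0+u)\ge-C(\sqrt\alpha+\sqrt\tau\|u\|+\tau\|u\|^2)$.

Now let $k=\lfloor N\rho_*\rfloor$ and $D^2=6rk\log N$, so that $\tau D^2\le6r\lambda$. There are at most $(2N)^{rk}$ block cells, and $(2N)^{rk}e^{-D^2/2}\to0$. With probability tending to one, therefore, $\Phi\ge-C\sqrt\lambda$ for all block cells simultaneously.

The case $k=0$ of (4) shows that $\mu_0(w_m)\to1$ in probability. Thus, with probability tending to one, every block cell satisfies

$$\prod_m\frac{\mu_m(\mathscr C)}{\mu_0(\mathscr C)}=\frac{e^{\Phi-\beta^2N\rho^r}}{\prod_m\mu_0(w_m)}\ge e^{-C\sqrt\lambda}. \tag{8}$$

**The survival function.** By a union bound, $\max|H|\le N\sqrt{2r}$ except with probability $2(2/e)^{rN}$. Fix an array $g$ for which this bound, (8) and $\mu_0(w_+)\ge1/2$ all hold. Put

$$f=\frac12\Big(1+\frac{H}{2N\sqrt{2r}}\Big)\in[1/4,3/4].$$

The polynomial $H$ is odd in each block, and $w_\ell$ does not depend on block $\ell$. So $\mu_0(H)=\mu_\ell(H)=0$ and $\mu_-(H)=-\mu_+(H)$. Convexity of $\beta\mapsto\log\mu_0(e^{\beta H})$ gives, for large $N$,

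$$\beta\mu_+(H)\ge\log\mu_0(e^{\beta H})\ge\beta^2N/2-\log2\ge\beta^2N/4 .$$

The conditions on means in Lemma 2 thus hold with $p=r$ and $a=\beta/(8\sqrt{2r})$. Choose $\lambda$ so that $C\sqrt\lambda\le a^2/2$ in (8). Every $k$-cell is a disjoint union of block cells, and $k\ge c(d^{r-1}/\log d)^{1/r}$. Lemmas 2 and 1 complete the proof. □

*Proof of Theorem 2.* Put $\rho=k/d\le1/2$ and $m=\lceil d\rho^{r-1}/2\rceil$, so that $m-1<d/4$. Let $\mathbb F$ be the field with $q=2^{d^2+1}$ elements, and fix distinct $\alpha_1,\dots,\alpha_d\in\mathbb F$.

A label of factor $i$ is a pair $(p_i,g_i)$. Here $g_i$ is a polynomial over $\mathbb F$ of degree less than $m$, and $p_i$ is either a symbol $*$ or a polynomial of degree less than $k$. There are $(q^k+1)q^m=2^{O(d^3)}$ labels. Call $i$ *active* if $p_i\ne*$. Given a matrix $(\gamma_{ij})$ over $\mathbb F$, say that $(i,j)$ is *matched* if $i$ is active and

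$$p_i(\alpha_j)+g_j(\alpha_i)=\gamma_{ij}.$$

Let $n_i$ be the number of matched pairs in row $i$.

**Choosing the matrix.** For a set $I$ of rows, consider the linear map that sends $((p_i)_{i\in I},(g_j)_{j\le d})$ to $(p_i(\alpha_j)+g_j(\alpha_i))_{i\in I,\,j\le d}$. Its kernel contains $p_i=h(\alpha_i,\cdot)$, $g_j=-h(\cdot,\alpha_j)$ for every bivariate polynomial $h$ of degrees less than $m$ and $k$. Since $d\ge k$, distinct $h$ give distinct elements of the kernel. The image therefore has dimension at most $k|I|+m(d-k)$.

Choose $(\gamma_{ij})$ uniformly at random. Suppose a set of pairs meets exactly the rows $I$ and has more than $k|I|+m(d-k)$ elements. The probability that some $\mathbf x$ matches all its pairs is at most $1/q$. There are only $2^{d^2}<q$ sets of pairs, so we can fix a matrix for which this never happens. Taking the matched pairs in the rows with $n_i>k$, we obtain

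$$\sum_i(n_i-k)_+\le m(d-k)\quad\text{for every }\mathbf x .$$

Define, with $0^0=1$,

$$F(\mathbf x)=m-\sum_{i\text{ active}}\Big(\frac{n_i}d\Big)^{r-2}\frac{n_i-k}{d-k}.$$

Each $n_i$ is a sum over $j$ of functions of $(x_i,x_j)$, so $F$ has order $r$. The summands with $n_i>k$ total at most $m$, and every other summand lies in $[-2\rho^{r-1},0]$. Hence $0\le F\le5m$.

**The distributions.** For $0\le\ell\le m$ define $\nu_\ell$ as follows. Choose a uniformly random active set $I$ of size $\ell$, and independent uniform polynomials $p_i$, $i\in I$. Then choose the $g_j$ independently and uniformly, subject to $(i,j)$ being matched for all $i\in I$. This is possible because $\ell\le m$. Under $\nu_\ell$ we have $F=m-\ell$.

Fix a set $J$ of $k$ factors and condition on $I$. As in Shamir's (1979) secret sharing scheme, the values $p_i(\alpha_j)$ for $i\in I\setminus J$ and $j\in J$ are independent and uniform. Integrating them out leaves the $g_j$, $j\in J$, uniform subject only to the constraints from $I\cap J$. The law of $\mathbf x_J$ therefore depends on $I$ only through $I\cap J$.

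It follows that the $\nu_\ell$-probability of a $k$-cell that prescribes $a$ active factors is a non-negative multiple, not depending on $\ell$, of

$$h_a(\ell)=(\ell)_a\,(d-\ell)_{k-a},\qquad (z)_a=z(z-1)\cdots(z-a+1).$$

For $G\in\mathscr K_k$, the function $\psi(\ell)=\nu_\ell(G)$ is thus a non-negative combination of the $h_a$.

**Comparing the distributions.** Put $u=m\rho$. For $a\le\ell<m$,

$$\frac{h_a(\ell+1)}{h_a(\ell)}=\frac{1-(k-a)/(d-\ell)}{1-a/(\ell+1)},\qquad\frac{k-a}{d-\ell}\le\frac{4\rho}3\le\frac23,$$

while $h_a(\ell)=0$ for integers $0\le\ell<a$. Hence $h_a(\ell)\le e^{3\rho}h_a(\ell+1)$ for $0\le\ell<m$. Moreover, $h_a$ is non-decreasing on $\{0,\dots,m\}$ when $a\ge4u/3$.

Suppose first that $u\le16$. Take $\Delta=\min(m,\lfloor1/\rho\rfloor)\ge m/32$. Then $\psi(m-\Delta)\le e^3\psi(m)$. So $|\psi(\ell)-(m-\ell)|\ge\Delta/(1+e^3)\ge m/704$ for at least one $\ell\in\{m,m-\Delta\}$.

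Suppose next that $u>16$. Then $m/(8\sqrt u)=\sqrt u/(8\rho)\ge1$, so $\Delta=\lfloor m/(8\sqrt u)\rfloor$ satisfies $m/(16\sqrt u)\le\Delta\le m/32$. Let $a<4u/3$, which implies $a<2m/3$. For real $\ell\in[m-2\Delta,m]$, the factors of $(\ell)_a$ are at least $m/4$, and those of $(d-\ell)_{k-a}$ are at least $d/4$. Hence

$$(\log h_a)''\ge-16a/m^2-16k/d^2\ge-64u/m^2 .$$

Since $64u\Delta^2/m^2\le1$, this gives

$$h_a(m-\Delta)\le\sqrt{e\,h_a(m)h_a(m-2\Delta)}\le3h_a(m)+\tfrac14h_a(m-2\Delta).$$

The outer inequality also holds for $a\ge4u/3$, by monotonicity. It therefore holds for $\psi$. Let $\eta$ be the largest value of $|\psi(\ell)-(m-\ell)|$ over $\ell\in\{m,m-\Delta,m-2\Delta\}$. Then $\Delta-\eta\le3\eta+(2\Delta+\eta)/4$, so $\eta\ge2\Delta/17\ge m/(136\sqrt u)$.

Finally, $u\le(d\rho^r+1)/2\le\max(1,k^r/d^{r-1})$. Apply Lemma 1 to $f=F/(5m)$ and the two or three distributions just used. □

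*Proof of Theorem 3.* We give a randomized procedure that reads at most $k$ coordinates of $\mathbf x$ and estimates $S(\cdot|\mathbf x)$. The forest is its average.

**A polynomial with measure coefficients.** Let $P_{\mathbf x}$ be the law of the event time, with all mass beyond time $1$ moved to time $2$. For a signed measure $\nu$ on $[0,2]$, let $V\nu(t)=\nu((t,2])$. Then $V$ is a contraction from total variation to $L^2[0,1]$, and $VP_{\mathbf x}=S(\cdot|\mathbf x)$.

Fix a reference point of $\mathscr X$. Let $\mathbf x^A$ agree with $\mathbf x$ on $A$ and with the reference point elsewhere. Write $u^A=\prod_{i\in A}u_i$ for real vectors $u$, and define

$$c_A(\mathbf x)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}P_{\mathbf x^{A'}},\qquad F_{\mathbf x}(u)=\sum_Ac_A(\mathbf x)u^A .$$

The measure $c_A(\mathbf x)$ depends only on $\mathbf x_A$. It vanishes for $|A|>r$, because $S$ has order $r$. At the indicator vector of $A$, $F_{\mathbf x}$ equals $P_{\mathbf x^A}$. By multilinearity, $F_{\mathbf x}$ has norm at most one on $[0,1]^d$. In particular,

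$$S(\cdot|\mathbf x)=VF_{\mathbf x}(\mathbf 1)=\sum_{|A|\le r}Vc_A(\mathbf x). \tag{9}$$

For a non-negative array $a=(a_A)_{|A|=j}$, put $\|a\|_*=\sum_i(\sum_{A\ni i}a_A^2)^{1/2}$. We need two lemmas. The first is a version of the mixed norm inequality associated with Blei (1979). Write $\partial_A$ for the mixed partial derivative in the coordinates of $A$.

**Lemma 3.** *Let $1\le j\le r$, $K\ge1$ and $\zeta\in[0,K]^d$. The array $a_A=\|V\partial_AF_{\mathbf x}(\zeta)\|$, $|A|=j$, satisfies $\|a\|_*\le CK^{r-j}$.*

*Proof.* Lagrange interpolation gives two facts about polynomials of degree at most $r$ with values in a normed space. A bound on $[0,1]^d$ extends to $[-2,2]^d$ at the cost of a factor $C$, as is seen by restricting to lines through the center of $[0,1]^d$. In one or two variables, the coefficients are at most $C$ times the supremum over the unit interval or square.

Let $G(u)=\sum_{|A|=j}\partial_AF_{\mathbf x}(\zeta)u^A$. The coefficient of $z^j$ in $F_{\mathbf x}(s\zeta/K+zu)$ is a polynomial in $s$ of degree at most $r-j$, and its value at $s=K$ is $G(u)$. Hence $\|G\|\le CK^{r-j}$ on $[0,1]^d$, and so on $[-2,2]^d$. For sign vectors $\epsilon$ and $\sigma$, the coefficient of $z$ in $G(\epsilon+z\sigma)$ is $\sum_i\sigma_i\partial_iG(\epsilon)$. Its norm is therefore at most $CK^{r-j}$.

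Grothendieck's theorem (see Pisier, 2012) states that a contraction $V$ from an $L^1$ space to a Hilbert space satisfies $\sum_i\|V\nu_i\|\le K_G\max_\sigma\|\sum_i\sigma_i\nu_i\|$, with $K_G$ absolute. Finitely many measures lie in a common $L^1$ space, so

$$\sum_i\|V\partial_iG(\epsilon)\|\le CK^{r-j}.$$

Let $\epsilon$ be uniform and $Y_i=\|V\partial_iG(\epsilon)\|$. Then $\mathbb EY_i^2=\sum_{A\ni i}a_A^2$. Bonami's inequality states that $\mathbb Ep^4\le9^r(\mathbb Ep^2)^2$ for a real polynomial $p$ of degree at most $r$ in random signs (O'Donnell, 2014, Chapter 9). Applied in an orthonormal basis, with Minkowski's inequality, it gives $\mathbb EY_i^4\le9^r(\mathbb EY_i^2)^2$. By Hölder's inequality, $(\mathbb EY_i^2)^{1/2}\le3^r\mathbb EY_i$. Now sum over $i$. □

The second lemma supplies sampling weights that serve for all values of the unread labels. Its rounding argument is adapted from the theory of combinatorial auctions (Feige et al., 2015).

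**Lemma 4.** *Let $\mathscr Y$ be a product of $d$ finite sets. For $|A|=j$ let $a_A(\mathbf y)\ge0$ depend only on $\mathbf y_A$, and suppose that $\|a(\mathbf y)\|_*\le Z$ on $\mathscr Y$. Then there are $w_i\ge0$ with $\sum_iw_i\le jZ$ such that, with $0/0=0$,*

$$\sum_A\frac{b_A^2}{\max_{i\in A}w_i}\le\|b\|_*\quad\text{whenever }0\le b\le a(\mathbf y)\text{ for some }\mathbf y\in\mathscr Y .$$

*Proof.* For a set $I$ of coordinates, let $h_i(\mathbf y,I)^2=\sum_{i\in A\subseteq I}a_A(\mathbf y)^2$ and $v(\mathbf y,I)=\sum_{i\in I}h_i(\mathbf y,I)$. Choose $w\ge0$ to minimize $\sum_iw_i$ subject to $\sum_{i\in I}w_i\ge v(\mathbf y,I)$ for all $\mathbf y$ and all non-empty $I$. By linear programming duality, the minimum equals $\sum\lambda_{\mathbf y,I}v(\mathbf y,I)$ for some $\lambda\ge0$ with $\sum_{\mathbf y,\,I\ni i}\lambda_{\mathbf y,I}\le1$ for each $i$.

Give each pair $(\mathbf y,I)$ with $\lambda_{\mathbf y,I}>0$ an independent exponential clock of that rate. Award each coordinate to the earliest pair containing it, and let $I'\subseteq I$ be the set awarded to $(\mathbf y,I)$. The pairs that meet a given $j$-set $A\subseteq I$ have total rate at most $j$, so $\mathbb P\{A\subseteq I'\}\ge\lambda_{\mathbf y,I}/j$. Thus, when $h_i(\mathbf y,I)>0$,

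$$\mathbb E\,h_i(\mathbf y,I')\ge\frac{\mathbb E\,h_i(\mathbf y,I')^2}{h_i(\mathbf y,I)}\ge\frac{\lambda_{\mathbf y,I}}{j}\,h_i(\mathbf y,I).$$

The awarded sets are disjoint, so some $\mathbf z\in\mathscr Y$ agrees with each $\mathbf y$ on its set $I'$. Hence $\sum v(\mathbf y,I')\le\|a(\mathbf z)\|_*\le Z$. Taking expectations gives $\sum_iw_i\le jZ$.

Now fix $\mathbf y$. Every non-empty $I$ contains an $i$ with $h_i(\mathbf y,I)\le w_i$. Starting from all coordinates, remove such elements one at a time, and charge each $A$ to its first removed element. Let $s_i^2$ be the sum of $b_A^2$ over the sets charged to $i$. Then $s_i\le w_i$, so these sets contribute at most $s_i^2/w_i\le s_i$ to the sum in the lemma. Finally, $\sum_is_i\le\|b\|_*$. □

**The procedure.** Let $\rho=k/(2(r+1)^2d)$. For $\theta\in[\rho,\infty)^d$, a *draw from $\theta$* is a vector $\xi$ with independent coordinates, where $\xi_i=1+1/\theta_i$ with probability $\theta_i/(1+\theta_i)$ and $\xi_i=0$ otherwise. Thus $\mathbb E\xi_i=1$, $\operatorname{Var}\xi_i=1/\theta_i$ and $\xi_i\le2/\rho$. After each draw we read $\mathbf x$ on the support of $\xi$.

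Start with $\theta_i=\rho$ for all $i$. For $j=r,r-1,\dots,1$, do the following.

1. Draw $\xi$ from $\theta$. Let $\mathscr Y$ consist of the points that agree with $\mathbf x$ on the support of $\xi$.
2. For $|A|=j$ put $a_A(\mathbf y)=\|V\partial_AF_{\mathbf y}(\xi)\|$. On $\mathscr Y$ this depends only on $\mathbf y_A$, and Lemma 3 gives $\|a(\mathbf y)\|_*\le Z_j:=C\rho^{j-r}$.
3. Take $w$ from Lemma 4, and replace $\theta$ by $\theta'=\theta+\rho d\,w/(jZ_j)$. This uses only labels already read.

Then make one last draw $\xi$ and output $VF_{\mathbf x}(\xi)$, which also uses only labels that have been read.

**Its error.** Let $\delta_A=\|V\partial_AF_{\mathbf x}(\mathbf 1)\|$ and $\Psi_j(\theta)=\sum_{|A|\ge j}\delta_A^2/\theta^A$, so that $\Psi_{r+1}=0$. Taylor expansion at $\mathbf 1$ and independence show that, for a draw from $\theta$,

$$\mathbb E\big\|V\partial_AF_{\mathbf x}(\xi)-V\partial_AF_{\mathbf x}(\mathbf 1)\big\|^2=\sum_{A'\supsetneq A}\delta_{A'}^2/\theta^{A'\setminus A}. \tag{10}$$

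Consider round $j$, conditionally on the past. Call a $j$-set $A$ *good* if $\delta_A\le2a_A(\mathbf x)$. We have $(\theta')^A\ge\rho^jd\max_{i\in A}w_i/(jZ_j)$. Apply Lemma 4 with $b_A=\delta_A/2$ on good sets and $b_A=0$ elsewhere, and then Lemma 3 with $\zeta=\mathbf 1$. This gives

$$\sum_{A\text{ good}}\frac{\delta_A^2}{(\theta')^A}\le\frac{CZ_j}{d\rho^j}\le\frac C{d\rho^r}.$$

If $A$ is not good, then $\delta_A$ is at most twice the norm inside the expectation in (10). Since $\theta'\ge\theta$,

$$\mathbb E\sum_{A\text{ not good}}\frac{\delta_A^2}{(\theta')^A}\le4\sum_{|A|=j}\ \sum_{A'\supsetneq A}\frac{\delta_{A'}^2}{\theta^{A'}}\le2^{r+2}\,\Psi_{j+1}(\theta).$$

Also $\Psi_{j+1}(\theta')\le\Psi_{j+1}(\theta)$. Therefore

$$\mathbb E\,\Psi_j(\theta')\le(1+2^{r+2})\Psi_{j+1}(\theta)+C/(d\rho^r).$$

After $r$ rounds, $\mathbb E\Psi_1\le C/(d\rho^r)$. By (10) with $A=\emptyset$, the output has mean squared error at most $Cd^{r-1}/k^r$.

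**The forest.** Project the output onto the closed convex subset of $L^2[0,1]$ formed by the non-increasing functions with values in $[0,1]$. This does not increase its distance from $S(\cdot|\mathbf x)$.

At all times $\sum_i\theta_i\le(r+1)\rho d=k/(2(r+1))$. This bounds both the conditional mean and the conditional variance of the support size of a draw. If a support has more than $k/(r+1)$ elements, stop before reading it and output the zero curve. By Chebyshev's inequality, this happens with probability at most $2(r+1)^2/k\le Cd^{r-1}/k^r$, and the squared error is then at most one.

The modified procedure reads at most $k$ factors and has finitely many possible histories. It is therefore a finite mixture of trees of width at most $k$. By Jensen's inequality, their weighted average satisfies the required bound for every $\mathbf x$. Each terminal curve can be approximated arbitrarily well in $L^2[0,1]$ by the KM curve of a suitable uncensored sample. This gives the forest with weights summing to one, and the device of Section 2 converts it into trees with at most $k+1$ terminal nodes. □
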